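\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}

\title{How Few Audits Suffice:\\ The Cost of Full Recovery\\ for Games with Graded Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cooperative game with $n$ players and $m$ participation levels, an \emph{audit} of a group of players reports the total worth for each assignment of levels to the group and each census of the remaining $k$ players. Fried proved that the $\binom nk$ audits jointly determine the game iff $k\le\lceil n/m\rceil$. We bound how many of them are needed. At the threshold $k=\lceil n/m\rceil$ with $m$ fixed, the necessary fraction lies between constant multiples of $n^{1-m}$ and $n^{1-m}\log n$, and for $m=2$ the necessary number is exactly the $k$th Catalan number. At the threshold with $k\ge3$ fixed, the necessary number is $\Theta_k(n^2/s)$, where $s=n-(k-1)m$. It thus runs from quadratic to linear in $n$, however large the fixed $k$ is. For every $2\le k\le\lceil n/m\rceil$ we give a closed-form lower bound that is tight within a factor $O(n\log m)$. We also determine exactly, for all $n$, $m$ and $k$, the least number of audits that detect a nonzero game. This gives the value of the inspection game between an auditor who performs one audit and a coalition that restructures the dependence of worth on its own levels.
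\end{abstract}

\section{Introduction}

\subsection{The question}

A multichoice game assigns a worth to every way of placing $n$ players on $m$ levels. Fried \cite{Fried} measured how much of such a game is available to anonymous linear instruments. An instrument of order $d$ singles out a group of $d$ players and knows the other $k=n-d$ only through their census, the number of them at each level. We call those $k$ players the \emph{crowd}, and we call everything such instruments can report about one group its \emph{audit}. Values are computed from audits of single players, and interaction indices from audits of larger groups.

The ladder theorem of \cite{Fried} says that the audits of order $d$ determine the game once $d$ reaches the \emph{cap} $n-\lceil n/m\rceil$, and not before. The order in this statement cannot be improved. The statement does, however, pool the audits of all $\binom nk$ groups. The same is true of the accompanying evasion theorem, which counts a coalition as caught if any one group exposes it.

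This paper asks how far the number of groups can be reduced. How many well-chosen audits determine the game? And if only one audit is performed, how likely is it to notice a change?

\paragraph{Significance.}
One way to recover a game at the cap is by pigeonhole. Every profile has $k$ players on a common level, and the audit with that crowd reports the worth of the profile in isolation. Put $s=n-(k-1)m$, so that $1\le s\le m$ at the cap. Isolating every profile takes at least $\binom nk/s$ audits (Remark~\ref{rem:isolate}). We show that recovery can be much cheaper. With $m$ fixed, a vanishing fraction of the audits suffices, and each additional level removes one more power of $n$ from that fraction. With $k\ge3$ fixed, the cost falls from order $n^k/s$ to order $n^2/s$. Our lower bounds show that the first saving is optimal up to a logarithm and the second up to a constant. They apply to every interaction index computed from audits, even if the groups are chosen adaptively.

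\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
regime & audits pooled in \cite{Fried} & audits needed\\
\midrule
$m=2$ & $\binom nk$ & exactly $\frac1{k+1}\binom{2k}k$ (Prop.~\ref{prop:exact})\\[2pt]
$m$ fixed & $\binom nk$ & $\Omega\bigl(n^{1-m}\binom nk\bigr)$ and $O\bigl(n^{1-m}\binom nk\log n\bigr)$ (Thm~\ref{thm:few})\\[2pt]
$k=2$ & $\binom n2$ & exactly $m$ (Prop.~\ref{prop:exact})\\[2pt]
$k\ge3$ fixed & $\Theta(n^k)$ & $\Theta(n^2/s)$ (Thm~\ref{thm:many})\\
\bottomrule
\end{tabular}
\caption{Full recovery at the cap, where $k=\lceil n/m\rceil\ge2$ and $s=n-(k-1)m$. Implied constants depend on the fixed parameter.}
\end{table}

\subsection{Results}

For $2\le k\le\lceil n/m\rceil$, let $A(n,m,k)$ be the least number of audits with crowds of size $k$ that determine every game.

\begin{enumerate}
\item \textbf{Every order} (Theorem~\ref{thm:all}, \S\ref{sec:all}). There is an explicit ratio of binomial expressions $R$ with $R\le A(n,m,k)\le\lceil Rn\ln m\rceil$.
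\item \textbf{Few levels} (Theorem~\ref{thm:few}, \S\ref{sec:few}). At the cap, $R=\frac ms\binom nk/\binom{k+m-1}k$ and the upper bound improves to $5m^4R\ln(n+1)$.
\item \textbf{Many levels} (Theorem~\ref{thm:many}, \S\ref{sec:many}). For fixed $k\ge3$, all $m\ge2$ and all $s=n-(k-1)m\ge1$, we have $A(n,m,k)=\Theta_k(\max\{m,m^2/s\})$.
\item \textbf{A single audit} (Theorem~\ref{thm:single}, \S\ref{sec:single}). Write $n=am+b$ with $0\le b<m$. Every nonzero game is detected by at least $\binom akm^k+b\binom a{k-1}m^{k-1}$ crowds of size $k$, and a product of determinants attains this for all $k$ at once. Corollary~\ref{cor:game} deduces the exact minimax probability of catching a coalition with one audit.
\end{enumerate}

\subsection{Redundant audits, concretely}

\begin{example}[four players, three levels]
Here the cap is $d=2$, and there are six audits. A game is missed by the audit with crowd $\{i,j\}$ iff it changes sign when $i$ and $j$ exchange levels. A game missed by the three crowds $\{1,2\},\{1,3\},\{1,4\}$ is therefore antisymmetric in all four players. It is zero, since four players cannot occupy distinct levels. So these three audits determine the game, although none of them isolates the profile $(1,2,3,3)$.

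Two audits never suffice. Their crowds are disjoint or lie in one trio, and then a double-swap game or a chirality from \cite{Fried} is missed by both. The chirality on a trio is detected by three of the six audits, and by Theorem~\ref{thm:single} no nonzero game is detected by fewer.
\end{example}

\subsection{Technique, related work, and what is not claimed}

An audit is equivalent to symmetrizing a tensor over the crowd, so we are asking how few symmetrizers have no common kernel. With few levels, we show that a small surviving kernel shrinks much faster than averaging predicts. With many levels, we spread the audits along an expander and propagate what a surviving game can do from one part of the graph to another.

\emph{Known.} The model, the cap and the evasion threshold are from \cite{Fried}, and for $m=2$ from \cite{Fried26}. Families that isolate every profile are the non-$m$-colorable hypergraphs, and our greedy selection is a linear version of Erd\H{o}s's argument for them \cite{Erdos}. Averaging the dimension of a common kernel is standard in quantum satisfiability \cite{LMSS,BMR}, so the factor $n\ln m$ in result~1 is routine. Recent work on Hamiltonian sparsification \cite{BBP,BBKP} concerns approximating all energies and the largest irredundant families of local terms, whereas we need the smallest family with zero kernel.

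Several other ideas are borrowed. Using the supports of subspaces to analyze erasures is in the spirit of Abbe, Shpilka and Wigderson \cite{ASW}, and counting leading terms is the footprint method \cite{GH}. Polynomials that vanish when $k$ variables coincide were studied by Li and Li \cite{LL}. The ballot sets of Proposition~\ref{prop:exact} are familiar from inclusion matrices \cite{Frankl}, and our use of expanders resembles that in fault-tolerant networks \cite{AC}. The closest relatives of result~4 are the minimum-support theorems for null designs \cite{FP} and Specht modules \cite{LZ}. They count profiles, not crowds, but they cover the binary case $n=2k$, $v\in S^{(k,k)}$, where the two counts agree.

\emph{New here,} to our knowledge, are the lower bound $R$, results 2--4, and the growth and transfer arguments behind results 2 and~3.

\emph{Not claimed.} We count groups, and the audit of one group is itself a large table. Recovery means exact recovery from exact data. The families in results 1--3 come from greedy or random choices, and the constant in result~3 grows very quickly with $k$. For fixed $m\ge3$ a factor $\log n$ separates our bounds at the cap.

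\section{The foundations}\label{sec:found}

\emph{This section fixes notation and lists the published facts that we use.}

Let $m\ge2$, and number the levels $1,\dots,m$. A \emph{game} is a function $v:[m]^n\to\R$. Games form the space $V=(\R^m)^{\otimes n}$, with the profiles as an orthonormal basis. The group $S_n$ permutes the players, and $g\in GL_m(\R)$ acts as $g^{\otimes n}$. These actions commute. A \emph{slice} is the set of profiles with a given census.

We use the following representation theory \cite{Sagan}. The Specht module $S^\lambda$ occurs in $V$ iff $\lambda$ has at most $m$ rows. By Young's rule, the games supported on a slice with sorted census $\mu$ contain a copy of $S^\mu$, and contain $S^\lambda$ only if $\lambda_1\ge\mu_1$. By the branching rule, the $S_k$-fixed vectors of $S^\lambda$ have dimension $f^{\lambda/(k)}$, the number of standard skew tableaux, which is zero if $\lambda_1<k$. Aitken's formula \cite[Cor.~7.16.3]{Stanley} states that, for shapes with at most $m$ rows,
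\begin{equation}\label{eq:aitken}
f^{\lambda/\mu}=(|\lambda|-|\mu|)!\,\det\Bigl[\frac1{(\lambda_i-\mu_j-i+j)!}\Bigr]_{i,j=1}^m,
\end{equation}
where $1/q!=0$ for $q<0$.

Kleitman's inequality \cite{Kleitman} states that an up-set $\mathcal A$ and a down-set $\mathcal B$ in a Boolean cube $\Omega$ satisfy $|\mathcal A\cap\mathcal B|\,|\Omega|\le|\mathcal A|\,|\mathcal B|$. For relative entropy $\KL$, with natural logarithms, we use the chain rule, convexity, and Pinsker's inequality $\KL\bigl((q,1-q)\,\|\,(\frac12,\frac12)\bigr)\ge\frac12(2q-1)^2$ \cite{CT}.

\section{Audits and closures}\label{sec:setup}

\emph{We translate audits into substitutions in a polynomial. The translation gives a supply of games that evade audits, and two lemmas that limit how much any game can evade.}

\begin{definition}
The \emph{audit with crowd $K\subseteq[n]$} is the list of readings
\[
F_{D,\boldsymbol\ell,\tau}(v)=\sum_{x:\ x_D=\boldsymbol\ell,\ \mathrm{census}(x_K)=\tau}v(x),\qquad D=[n]\setminus K,
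\]
over all $\boldsymbol\ell$ and $\tau$. Its \emph{order} is $|D|$. The crowd \emph{detects} $v$ if some reading is nonzero, and $\Delta(v)$ is the set of crowds that detect $v$. A family of crowds is \emph{complete} if every nonzero game is detected by one of its members. By linearity, $A(n,m,k)$ is the least size of a complete family of $k$-sets.
\end{definition}

Let $P_K$ be the average of all permutations of $K$, an orthogonal projection on $V$. The readings are orbit sums, so $K\in\Delta(v)$ iff $P_Kv\ne0$. Since $P_KP_J=P_K$ for $J\subseteq K$, the family $\Delta(v)$ is closed under taking subsets. Also
\begin{equation}\label{eq:isolate}
(P_Kv)(x)=v(x)\quad\text{whenever $x$ is constant on $K$.}
\end{equation}
In particular every audit reads the all-inactive profile, so the usual normalization of its worth to zero does not affect $A(n,m,k)$.

Give each player a vector of variables $z_i=(z_{i,1},\dots,z_{i,m})$ and put
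\[
\tilde v=\sum_xv(x)\,z_{1,x_1}\cdots z_{n,x_n}.
\]
Let $y=(y_1,\dots,y_m)$ be one more vector of variables, and let $f|_K$ denote the result of substituting $z_i=y$ in $f$ for all $i\in K$. The coefficients of $\tilde v|_K$ are the readings. Hence $K\in\Delta(v)$ iff $\tilde v|_K\ne0$.

\begin{lemma}[determinant products]\label{lem:det}
Partition the players into classes of size at most $m$. The game with polynomial $\prod_C\det[z_{i,\ell}]_{i\in C,\,\ell\le|C|}$, the product taken over the classes, is detected by exactly those crowds that meet each class at most once.
\end{lemma}

\begin{proof}
The substitution makes a factor zero iff it makes two rows of that factor equal.
\end{proof}

For $B\in\Delta(v)$, define the \emph{closure}
\[
\cl_v(B)=B\cup\{i:\ B\cup\{i\}\notin\Delta(v)\}.
\]

\begin{lemma}[extension]\label{lem:ext}
If $B\in\Delta(v)$, then $|\cl_v(B)|\le m|B|$.
\end{lemma}

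\begin{proof}
The polynomial $f=\tilde v|_B$ is nonzero, has degree $|B|$ in $y$, and is linear in each $z_i$ with $i\notin B$. Choose a basis $u_0,\dots,u_{m-1}$ of $\R^m$ with $f(u_0,\cdot)\ne0$, and let $\gamma(t)=\sum_\ell t^\ell u_\ell$. Substitute $y=\gamma(t)$ and $z_i=\gamma(t_i)$. The result is nonzero already at $t=0$, because the values of $\gamma$ span $\R^m$. Its degree in $t$ is at most $(m-1)|B|$. It is divisible by $t-t_i$ for each $i\in\cl_v(B)\setminus B$, so there are at most $(m-1)|B|$ such players.
\end{proof}

\begin{lemma}[transfer]\label{lem:transfer}
Let $B,B'$ be disjoint sets of the same size $j\ge1$, and suppose that $P_Bv=P_{B'}v=v\ne0$. If $\cl_v(B)$ meets $B'$, then $\cl_v(B)=\cl_v(B')$.
\end{lemma}

\begin{proof}
Since $v$ is symmetric in $B'$, the closure $\cl_v(B)$ contains all of $B\cup B'$. Substitute $y$ on $B$ and $y'$ on $B'$ in $\tilde v$, and call the result $f(y,y')$, suppressing the other variables. It has degree $j$ in each of $y$ and $y'$. By the product rule, the derivative of $f(y,y'+ty)$ in $t$ is a sum of specializations of the polynomials $\tilde v|_{B\cup\{i\}}$ with $i\in B'$. These are zero, so $f(y,y'+ty)=f(y,y')$.

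Fix numerical values of all the variables, and put $g(\alpha,\beta,\gamma,\delta)=f(\alpha y+\beta y',\gamma y+\delta y')$. Subtracting $\gamma/\alpha$ times the first argument from the second gives
\[
\alpha^jg(\alpha,\beta,\gamma,\delta)=(\alpha\delta-\beta\gamma)^jg(\alpha,\beta,0,1).
\]
So $(\alpha\delta-\beta\gamma)^j$ divides $g$, and by degree the quotient is constant. Hence $f(y',y)=(-1)^jf(y,y')$.

A game symmetric in $B$ and in $B'$ is determined by its polynomial $f$. Therefore $\pi v=(-1)^jv$ for a permutation $\pi$ that exchanges $B$ with $B'$ and fixes the other players. It follows that $\cl_v(B')=\pi\,\cl_v(B)=\cl_v(B)$.
\end{proof}

\begin{remark}[the cost of isolation]\label{rem:isolate}
At the cap, consider a slice in which $s$ levels occur $k$ times and the others occur $k-1$ times. Each of its profiles is constant on exactly $s$ crowds. By symmetry each crowd isolates a fraction $s/\binom nk$ of the slice, so isolating every profile takes at least $\binom nk/s$ audits.
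\end{remark}

\section{The count at every order}\label{sec:all}

\emph{One audit sees a fixed fraction of each Specht module. The smallest of these fractions gives a lower bound on the number of audits, and greedy selection comes within a factor $n\ln m$ of it.}

Let $2\le k\le\lceil n/m\rceil$, write $n=am+b$ with $0\le b<m$, and set
\[
R=\frac{m\binom nk}{\binom{k+m-1}k\Bigl((m-b)\binom ak+b\binom{a+1}k\Bigr)}.
\]
Write $\E_K$ for the average over $k$-sets. The operator $\E_KP_K$ comes from a central element of the group algebra. Taking traces shows that it acts on $S^\lambda$ as the scalar $\rho_\lambda=f^{\lambda/(k)}/f^\lambda$.

\begin{lemma}[the visible fraction]\label{lem:rho}
Over partitions $\lambda$ of $n$ with at most $m$ rows, the minimum of $\rho_\lambda$ is $1/R$. Moreover $\rho_\lambda\ge\binom{\lambda_1}k/\binom nk$.
\end{lemma}

\begin{proof}
Put $l_i=\lambda_i+m-i$ and $\phi(x)=x^{\underline{k+m-1}}$, where an underlined exponent denotes a falling factorial. After multiplying row $i$ of \eqref{eq:aitken} by $l_i!$, its entries become $l_i^{\underline{\mu_j+m-j}}$. Cramer's rule then gives
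\[
\rho_\lambda=\phi[l_1,\dots,l_m]/n^{\underline k},
\]
where the brackets denote a divided difference.

For a set $X$ of nodes, the recurrence for divided differences says that $\phi[X\setminus\{x\}]$ is an affine function of $x\in X$. So is the sum of the nodes in $X\setminus\{x\}$. Suppose that a set $Y$ of integer nodes omits an integer $x$ between its endpoints. Then $\phi[Y]$ is a convex combination of the divided differences on the two sets obtained from $Y\cup\{x\}$ by deleting an endpoint. This combination preserves the mean sum of the nodes, and both sets have smaller diameter than $Y$. Iterating,
\[
\phi[l_1,\dots,l_m]=\E\,\phi[\xi,\xi+1,\dots,\xi+m-1]=\binom{k+m-1}k\,\E\,\xi^{\underline k}
\]
for a random integer $\xi\in[\lambda_m,\lambda_1]$ with mean $n/m$. Thus $\rho_\lambda=\binom{k+m-1}k\,\E\binom\xi k/\binom nk$.

The function $\binom\xi k$ is convex on the nonnegative integers. Given the mean, its expectation is therefore least when $\xi\in\{a,a+1\}$, with probability $b/m$ on $a+1$. This is the case when all $m$ rows of $\lambda$ have length $a$ or $a+1$, and then $\rho_\lambda=1/R$.

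For the second claim, take a unit vector $u$ in a copy of $S^\lambda$ supported on a slice of census $\lambda$. Each profile of the slice is constant on at least $\binom{\lambda_1}k$ crowds. By \eqref{eq:isolate}, $\rho_\lambda=\E_K\|P_Ku\|^2\ge\binom{\lambda_1}k/\binom nk$.
\end{proof}

For a nonzero subspace $U\subseteq V$, define its \emph{rate}
\[
\eta(U)=\frac{\E_K\dim P_KU}{\dim U}.
\]
If $\Pi$ is the orthogonal projection onto $U$, then $\dim P_KU\ge\tr(\Pi P_K\Pi)$. Consequently
\begin{equation}\label{eq:rate}
\eta(U)\ge\rho\quad\text{if $U$ lies in a sum of isotypic components that all have }\rho_\lambda\ge\rho.
\end{equation}
A \emph{greedy step} replaces $U$ by $U\cap\ker P_K$, for a $k$-set $K$ that maximizes $\dim P_KU$. It multiplies the dimension by at most $1-\eta(U)<e^{-\eta(U)}$. So if the rate stays at least $\rho>0$, then $\lceil n\ln m/\rho\rceil$ greedy steps reduce $U$ to zero.

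\begin{theorem}[every order]\label{thm:all}
For $2\le k\le\lceil n/m\rceil$, we have $R\le A(n,m,k)\le\lceil Rn\ln m\rceil$.
\end{theorem}

\begin{proof}
Take a copy of $S^\lambda$ in $V$ with $\rho_\lambda=1/R$. Each $P_K$ has rank $f^\lambda/R$ on it, so fewer than $R$ of them have a nonzero common kernel. For the upper bound, take greedy steps starting from $V$. The rate is always at least $1/R$ by \eqref{eq:rate}.
\end{proof}

\begin{proposition}[two exact values]\label{prop:exact}
For $k=\lceil n/2\rceil\ge2$, we have $A(n,2,k)=\frac1{k+1}\binom{2k}k$. For $n>m$, we have $A(n,m,2)=m$.
\end{proposition}

\begin{proof}
For $k\le\lceil n/m\rceil$, the crowds $\{i_1<\dots<i_k\}$ with $i_j\le(j-1)m+1$ for all $j$ form a complete family. Indeed, given $v\ne0$, let $i_j$ be the least player outside $\cl_v(\{i_1,\dots,i_{j-1}\})$. Lemma~\ref{lem:ext} gives the bound on $i_j$, and the sequence increases because the closures do.

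For $m=2$ these crowds are the up-step sets of Dyck paths. Their number is the Catalan number, which equals $R$ when $k=\lceil n/2\rceil$. For $k=2$ there are $m$ of them. A graph with fewer than $m$ edges has components of size at most $m$, so it is incomplete by Lemma~\ref{lem:det}.
\end{proof}

\section{Few levels: a vanishing fraction suffices}\label{sec:few}

\emph{Theorem~\ref{thm:all} assumes that the surviving kernel shrinks at the slowest possible rate throughout. At the cap this cannot happen once the kernel is polynomially smaller than the game space.}

\begin{theorem}[few levels]\label{thm:few}
Let $n>m$, $k=\lceil n/m\rceil$ and $s=n-(k-1)m$. Then
\[
R=\frac ms\cdot\frac{\binom nk}{\binom{k+m-1}k}\qquad\text{and}\qquad R\le A(n,m,k)\le5m^4R\ln(n+1).
\]
For fixed $m$, the fraction of audits needed is therefore $\Omega(n^{1-m})$ and $O(n^{1-m}\log n)$.
\end{theorem}

The proof uses the fact that every common kernel of audits is $GL_m$-invariant. For $Z\subseteq[n]$, let $Q_Z$ be the coordinate projection onto the profiles whose set of level-$1$ players is exactly $Z$.

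\begin{lemma}[growth]\label{lem:growth}
Every nonzero $GL_m$-invariant subspace $U\subseteq V$ satisfies
\[
\sum_{Z\subseteq[n]}\dim Q_ZU\ \ge\ \dim U\cdot\Bigl(\frac{m^n}{\dim U}\Bigr)^{1/(2m^2)}.
\]
\end{lemma}

\noindent\emph{Proof idea. Invariance lets us replace the operator that tests for level $1$ by one that changes one level into another. Leading terms then reduce the claim to the statement that a sparse set of profiles grows under some such change.}

\begin{proof}
\emph{Degeneration.} For an $m\times m$ matrix $M$ and $J\subseteq[n]$, let $M^J$ act as $M$ on the tensor slots in $J$ and as the identity elsewhere. Put $h(M)=\dim\sum_JM^JU$. Let $E_{\alpha\beta}$ be the matrix unit that sends level $\beta$ to level $\alpha$. By inclusion--exclusion, the operators $E_{11}^J$ and the operators $Q_Z$ have the same linear span. Hence $h(E_{11})=\sum_Z\dim Q_ZU$.

The number $h(M)$ is unchanged by nonzero scaling of $M$. Since $U$ is invariant, it is also unchanged by conjugation. For $\alpha\ne\beta$ and $\epsilon\ne0$, the matrix $E_{\alpha\beta}+\epsilon E_{\beta\beta}$ is $\epsilon$ times a rank-one idempotent, so it has the same value of $h$ as $E_{11}$. Rank cannot increase in a limit, and therefore
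\[
h(E_{11})\ge h(E_{\alpha\beta})\qquad\text{for all }\alpha\ne\beta.
\]

\emph{Leading terms.} The leading profile of a nonzero game is the lexicographically first profile in its support. The number of leading profiles in a subspace equals its dimension. Let $\Lambda$ be the set of leading profiles of $U$. Let $\Lambda_{\alpha\beta}$ consist of the profiles obtained from members of $\Lambda$ by changing any set of entries $\beta$ to $\alpha$. The operator $E_{\alpha\beta}^J$ preserves the order of the profiles that equal $\beta$ on $J$, and kills all others. So $h(E_{\alpha\beta})\ge|\Lambda_{\alpha\beta}|$.

Fix $\alpha<\beta$, and let $\pi$ be the map on levels that identifies these two. Applied coordinatewise, its fibers partition $[m]^n$ into Boolean cubes $\Omega$. In each cube, $\Lambda_{\alpha\beta}$ is a down-set and $\Lambda_{\beta\alpha}$ is an up-set, and both contain $\Lambda\cap\Omega$. Let $X$ be uniform on $\Lambda$, and let $\Omega_X$ be its cube. The inequalities of Kleitman and Jensen give
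\begin{equation}\label{eq:kleitman}
h(E_{11})\ge\frac{|\Lambda_{\alpha\beta}|+|\Lambda_{\beta\alpha}|}2\ge\sum_\Omega\sqrt{|\Lambda\cap\Omega|\,|\Omega|}\ge|\Lambda|\,e^{\Gamma_{\alpha\beta}/2},
\qquad\Gamma_{\alpha\beta}=\E\ln\frac{|\Omega_X|}{|\Lambda\cap\Omega_X|}.
\end{equation}

\emph{Choice of the two levels.} Let $\omega$ be the uniform distribution on $[m]$, and let $p_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. Then
\[
\Gamma_{\alpha\beta}=\KL(X\,\|\,\omega^{\otimes n})-\KL\bigl(\pi X\,\|\,(\pi\omega)^{\otimes n}\bigr)
\ge\sum_i\E\bigl[\KL(p_i\|\omega)-\KL(\pi p_i\|\pi\omega)\bigr].
\]
Here we applied the chain rule to both terms. In the second term we then conditioned on the earlier $X_j$ instead of the earlier $\pi X_j$, which can only increase it, by convexity.

For any distribution $p$ on $[m]$, the difference $\KL(p\|\omega)-\KL(\pi p\|\pi\omega)$ equals $p(\alpha)+p(\beta)$ times the divergence from uniform of $p$ conditioned on $\{\alpha,\beta\}$. By Pinsker's inequality it is at least $\frac12(p(\alpha)-p(\beta))^2$. Also, since $\ln t\le t-1$,
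\[
\sum_{\alpha<\beta}(p(\alpha)-p(\beta))^2=m\sum_\alpha p(\alpha)^2-1\ge\KL(p\|\omega).
\]
Hence $\sum_{\alpha<\beta}\Gamma_{\alpha\beta}\ge\frac12\KL(X\|\omega^{\otimes n})=\frac12\ln(m^n/|\Lambda|)$. Some pair therefore has $\Gamma_{\alpha\beta}\ge m^{-2}\ln(m^n/|\Lambda|)$, and \eqref{eq:kleitman} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
At the cap, $(m-b)\binom ak+b\binom{a+1}k=s$. This gives the formula for $R$, and Theorem~\ref{thm:all} gives the lower bound. Note that $\binom{k+m-1}k/\binom nk\ge1/R$.

Write $V=W_1\oplus W_2$, where $W_1$ collects the isotypic components with $\lambda_1\ge k+m$ and $W_2$ collects the rest. Both summands are invariant under $GL_m$ and under every $P_K$. It is therefore enough to clear them separately and take the union of the two families.

On $W_1$, the second part of Lemma~\ref{lem:rho} shows that the rate is at least
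\[
\binom{k+m}k\Big/\binom nk\ \ge\ \frac{k+m}{mR}\ \ge\ \frac n{m^2R}.
\]
So $\lceil m^2R\ln m\rceil$ greedy steps clear $W_1$.

By Young's rule, games in $W_2$ are supported on profiles in which every level occurs fewer than $k+m$ times. In such a profile, level $1$ occurs more than $n-(m-1)(k+m)>k-m^2$ times. Thus $Q_Z$ vanishes on $W_2$ unless $\bigl||Z|-k\bigr|\le m^2$.

Write $K\sim Z$ if $K$ is a $k$-set that contains $Z$ or is contained in it. If $Q_Zu\ne0$, then $Z\in\Delta(u)$ by \eqref{eq:isolate}, and then some $K\sim Z$ lies in $\Delta(u)$. For $|Z|\ge k$ this follows by taking a subset. For $|Z|<k$ it follows by repeated use of Lemma~\ref{lem:ext}, because $m(k-1)<n$. Hence $\dim Q_ZU\le\sum_{K\sim Z}\dim P_KU$ for every subspace $U$.

Each $K$ satisfies $K\sim Z$ for at most $(n+1)^{m^2}$ sets $Z$ of the relevant sizes. So for every nonzero $GL_m$-invariant $U\subseteq W_2$, Lemma~\ref{lem:growth} gives
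\begin{equation}\label{eq:fast}
\eta(U)\ge\binom nk^{-1}(n+1)^{-m^2}\Bigl(\frac{m^n}{\dim U}\Bigr)^{1/(2m^2)}.
\end{equation}

Now take greedy steps from $W_2$. They preserve $GL_m$-invariance. The rate is at least $1/R$, so after $\lceil4m^4R\ln(n+1)\rceil$ steps the dimension is at most $m^n(n+1)^{-4m^4}$. From then on, \eqref{eq:fast} gives a rate of at least
\[
(n+1)^{m^2}\Big/\binom nk\ \ge\ n\binom{k+m-1}k\Big/\binom nk\ \ge\ \frac nR,
\]
and $\lceil R\ln m\rceil$ further steps clear $W_2$. Since $R\ge1$ and $n>m\ge2$, the three counts sum to at most $5m^4R\ln(n+1)$.
\end{proof}

\section{Many levels: from quadratic to linear}\label{sec:many}

\emph{We now fix the size of the crowd and let the number of levels grow. The rank bound $R$ is no longer the right order of magnitude, and we prove matching bounds by other means.}

\begin{theorem}[many levels]\label{thm:many}
For each $k\ge3$ there is a constant $C_k$ such that, whenever $m\ge2$ and $s=n-(k-1)m\ge1$,
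\[
\frac1k\max\Bigl\{m,\frac{m^2}s\Bigr\}\ \le\ A(n,m,k)\ \le\ C_k\max\Bigl\{m,\frac{m^2}s\Bigr\}.
\]
\end{theorem}

\noindent\emph{Proof idea. A small family neglects some $s$ players, and a determinant product can exploit this. For the upper bound, we symmetrize a surviving game on many disjoint blocks of $k-1$ players, using only local operations in an expander. The transfer lemma forces many blocks to share one closure, and expansion makes that closure larger than Lemma~\ref{lem:ext} allows.}

\begin{proof}
\emph{Lower bound.} Take a complete family of $A$ crowds. If its union had at most $m$ players, we could make the union one class in Lemma~\ref{lem:det}, and no crowd would detect the resulting game. So $kA>m$, which settles the case $s\ge m$.

Let $s<m$, and let $Y$ consist of $s$ players that lie in the fewest crowds. At most $skA/n$ crowds meet $Y$. Together they contain at most $(k-1)skA/n\le skA/m$ players outside $Y$. Suppose that $skA/m\le m$. Split the $(k-1)m$ players outside $Y$ into $k-1$ classes of size $m$, with all the players just counted in one class, and add $Y$ as a further class. A crowd that avoids $Y$ lies in $k-1$ classes. A crowd that meets $Y$ lies in two classes, and $2<k$. So every crowd meets some class twice, and Lemma~\ref{lem:det} contradicts completeness. Hence $A>m^2/(ks)$.

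\emph{The family.} A family that is complete on a subset of the players is complete on all of them, as one sees by fixing the levels of the others. So we may assume $s\le m$, and hence $n\le km$. Put $r=k-1$. We may also assume $m\ge3\cdot4^r$, since otherwise $n$ is bounded in terms of $k$ and we can use all crowds. Set $q=\lfloor m/4^r\rfloor$ and $p=\lfloor q/3\rfloor\ge1$.

For $p'\ge1$, take $\lceil2n^2/(pp')\rceil$ independent uniform permutations of $[n]$, and join each player to its images, dropping loops. One permutation maps no element of a given $p$-set into a given $p'$-set with probability at most $e^{-pp'/n}$. Since $4^ne^{-2n}<1$, some outcome has an edge between every two disjoint sets of sizes $p$ and $p'$. Let $G$ be such a graph for $p'=p$, and $G'$ one for $p'=s$. Then $G$ has maximum degree $O_k(1)$, and $G\cup G'$ has $O_k(m^2/s)$ edges.

Every set of at least $3p$ players induces a component of $G$ with at least $p$ players. Otherwise some union of its components would have size in $[p,2p)$, with no edge to the rest of the set.

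For each edge of $G\cup G'$, audit every $k$-set whose members all lie within $G$-distance $2^r$ of the pair of endpoints. This uses $O_k(m^2/s)$ crowds. Suppose that a game $v\ne0$ is detected by none of them.

\emph{Building blocks.} We maintain a nonzero game $\psi$, a partition of the players into $G$-connected \emph{clusters}, and a collection of \emph{blocks}. Each block lies in a cluster, and no cluster contains two blocks. Two conditions hold throughout:
\begin{enumerate}
\item[(a)] $P_B\psi=\psi$ for every block $B$;
\item[(b)] $\psi$ is a linear combination of games $\sigma v$, where each permutation $\sigma$ preserves every cluster.
\end{enumerate}
Let $N_j=4^{r-j}q$. We claim that for each $j\le r$ we can reach a state with $N_j$ blocks of size $j$, in which every cluster has at most $2^{j-1}$ players. For $j=1$, take $\psi=v$, singleton clusters, and any $N_1$ singleton blocks. Call a player \emph{fresh} if it has never belonged to a block. Fresh players will always be singleton clusters.

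Suppose that the state for some $j<r$ has been reached. A \emph{move} chooses a block $B$ of size $j$ and a player $i\notin\cl_\psi(B)$. The player must be fresh or belong to another block of size $j$, and its cluster must be joined in $G$ to the cluster of $B$. The move replaces $\psi$ by $P_{B\cup\{i\}}\psi\ne0$ and merges the two clusters. It discards the one or two blocks involved and creates the block $B\cup\{i\}$. The other blocks are disjoint from the new one, so (a) persists. So does (b), and the merged cluster has at most $2^j$ players. After $N_{j+1}$ moves we discard the remaining blocks of size $j$, which gives the state for $j+1$.

We must show that a move is available until then. Each move uses at most one fresh player, so at most $N_1+\dots+N_r\le m/3$ players ever cease to be fresh. Suppose that no move is available after fewer than $N_{j+1}$ moves. At least $N_j-2N_{j+1}\ge q\ge3p$ blocks of size $j$ remain. The union of their clusters has a $G$-component $X$ with $|X|\ge p$, and $X$ is a union of clusters.

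If two of these blocks $B,B'$ have adjacent clusters, then $B'\subseteq\cl_\psi(B)$, because no move is available. By Lemma~\ref{lem:transfer}, all blocks in $X$ have the same closure $L$. Again because no move is available, $L$ contains every fresh player with a neighbor in $X$. Fewer than $p$ players outside $X$ have no such neighbor. Hence
\[
|L|>n-m/3-p>n-m>(r-1)m\ge jm,
\]
contradicting Lemma~\ref{lem:ext}. This proves the claim.

\emph{The contradiction.} We now have $q$ blocks of size $r=k-1$. Let $T$ be a cluster, or the union of two clusters joined by an edge of $G\cup G'$. Every $k$-subset of $T$ is audited. For a $k$-set $K\subseteq T$ and a permutation $\sigma$ as in (b), it follows that $P_K\sigma v=\sigma P_{\sigma^{-1}K}v=0$. So $P_K\psi=0$.

Thus the closure of each block contains its own cluster and every cluster joined to that one in $G\cup G'$. As before, the clusters that contain blocks induce a $G$-component $X$ with $|X|\ge p$, and by Lemma~\ref{lem:transfer} its blocks share a closure $L$. This closure contains $X$ and all its $G'$-neighbors, so it omits fewer than $s$ players. Then $|L|>n-s=rm$, contradicting Lemma~\ref{lem:ext}.
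\end{proof}

\section{What a single audit catches}\label{sec:single}

\emph{So far the auditor has chosen the crowds. We now ask how few of all the crowds can detect a nonzero game, and show that determinant products are extremal at every order.}

For a partition $\nu$ with column heights $\nu'_1,\nu'_2,\dots$, put $\Phi_\nu(t)=\prod_j(1+\nu'_jt)$. We write $\succeq$ for coefficientwise inequality of polynomials.

\begin{theorem}[the least visible games]\label{thm:single}
If $v$ is nonzero at a profile with sorted census $\lambda$, then $\sum_{K\in\Delta(v)}t^{|K|}\succeq\Phi_\lambda(t)$. Consequently, with $n=am+b$ and $0\le b<m$, every nonzero game satisfies
\[
\sum_{K\in\Delta(v)}t^{|K|}\ \succeq\ (1+mt)^a(1+bt).
\]
Both bounds are attained by determinant products.
\end{theorem}

\noindent\emph{Proof idea. Split the crowds according to whether they contain a player who reaches the highest level in use. Omitting that player shortens one column of the diagram, and including that player removes the column.}

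\begin{proof}
We prove a stronger statement by induction on the size of a set $I$ of players. Let $f\ne0$ be a polynomial in $y$ and $(z_i)_{i\in I}$ that is homogeneous of degree one in each $z_i$. Assume that $f$ has \emph{content} $\mu$: for each $\ell$, every monomial has total degree $\mu_\ell$ in the variables $y_\ell$ and $z_{i,\ell}$ ($i\in I$). Let $T_j(f)$ be the total degree of $f$ in $y_j,\dots,y_m$. Call a partition $\nu$ with $h\le m$ nonzero parts \emph{admissible} for $f$ if
\[
\nu_j\le\mu_j-T_j(f)\qquad(1\le j\le h).
\]
Put $N_f(t)=\sum_{K\subseteq I:\ f|_K\ne0}t^{|K|}$. We claim that $N_f\succeq\Phi_\nu$ for every admissible $\nu$.

If $h=0$, the empty set $K$ proves the claim. Otherwise $\mu_h>T_h(f)$, so some variable $z_{i,h}$ occurs in $f$, and in particular $I\ne\varnothing$. Let $H\ge h$ be the highest level of any $z$-variable that occurs, and fix $i$ such that $z_{i,H}$ occurs. Write
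\[
f=\sum_{\ell\le H}z_{i,\ell}f_\ell,\qquad g=f|_{\{i\}}=\sum_{\ell\le H}y_\ell f_\ell.
\]
For $K\subseteq I\setminus\{i\}$, the condition $f_H|_K\ne0$ implies $f|_K\ne0$, and $g|_K=f|_{K\cup\{i\}}$. Hence $N_f\succeq N_{f_H}+tN_g$, where $N_0=0$. The content of $f_H$ is $\mu$ with $\mu_H$ lowered by one, and $T_j(f_\ell)\le T_j(f)$ for every nonzero $f_\ell$. There are three cases.

If $H>h$, then $\nu$ is admissible for $f_H$, and the claim follows by induction.

If $H=h$ and $g=0$, then $y_hf_h=-\sum_{\ell<h}y_\ell f_\ell$. This gives $T_h(f_h)\le T_h(f)-1$, so $\nu$ is again admissible for $f_h$.

If $H=h$ and $g\ne0$, let $\nu^-$ be $\nu$ with its last part lowered by one, and let $\nu^\circ$ be $\nu$ with every part lowered by one. Then $\nu^-$ is admissible for $f_h$. Since $g$ has content $\mu$ and $T_j(g)\le T_j(f)+1$, the partition $\nu^\circ$ is admissible for $g$. By induction,
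\[
N_f\succeq\Phi_{\nu^-}+t\,\Phi_{\nu^\circ}=\bigl(1+(h-1)t+t\bigr)\Phi_{\nu^\circ}=\Phi_\nu.
\]
This proves the claim.

Rename the levels so that the given profile has census $\lambda$, and apply the claim to the part of $\tilde v$ with content $\lambda$, taking $\nu=\lambda$. Substitution preserves content, so the other parts of $\tilde v$ cause no cancellation. This gives the first bound.

The columns of $\lambda$ have height at most $m$. If two of them have heights $0<h\le h'<m$, replacing these by $h-1$ and $h'+1$ increases no coefficient of $\Phi_\lambda$. Repeating this leads to $(1+mt)^a(1+bt)$. Lemma~\ref{lem:det}, with the column heights as class sizes, gives equality in both bounds.
\end{proof}

\section{Applications}

\emph{We return to the auditing problems of \cite{Fried}.}

\textbf{Spot checks.} A coalition $C$ of $c\ge2$ players \emph{restructures} a game by adding $w(x_C)$ to it, for a nonzero $c$-player game $w$. Fried's Corollary~7.2 says that some restructuring escapes all audits of order $d$ iff $c-\lceil c/m\rceil\ge d+1$. Consider the zero-sum game in which the auditor picks one audit of order $d$, the evader simultaneously picks $C$ and $w$, and the auditor wins if some reading changes.

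\begin{corollary}[the inspection game]\label{cor:game}
Let $2\le c\le n$ and $0\le d\le n$, and write $c=am+b$ with $0\le b<m$. Under optimal mixed strategies the auditor wins with probability
\[
\binom nd^{-1}\,[t^{n-d}]\ (1+mt)^a(1+bt)(1+t)^{n-c}.
\]
\end{corollary}

\begin{proof}
The added game has polynomial $\tilde w\prod_{i\notin C}(z_{i,1}+\dots+z_{i,m})$. So a crowd $K$ detects it iff $K\cap C$ detects $w$. By Theorem~\ref{thm:single}, a uniformly random audit wins with at least the stated probability against every $C$ and $w$. The extremal determinant product, with all $n$ players relabeled uniformly at random, holds every audit to exactly this probability.
\end{proof}

The probability is zero iff $n-d>\lceil c/m\rceil+n-c$, which is Fried's threshold.

\textbf{Adaptive audits of monotone games.} The lower bounds on $A(n,m,k)$ persist if the auditor chooses crowds of size $k$ adaptively and is promised that the game is monotone. Let $v$ be strictly monotone, and suppose that the auditor stops after fewer than $A(n,m,k)$ audits. These audits all miss some game $u\ne0$. As in \cite[Lemma~8.2]{Fried}, the game $v+\epsilon u$ is monotone for small $\epsilon$, and it gives the same answers. So the answers do not determine $v$.

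\section{Discussion and open problems}

At the cap, the number of audits needed is now known exactly for two levels, within a logarithm for any fixed number of levels, and within a constant for any fixed crowd size. Three questions remain. Can the logarithm in Theorem~\ref{thm:few} be removed for $m\ge3$, as it can for $m=2$? What is the order of $A(n,m,k)$ when $k$ and $m$ grow together? Finally, how many audits are needed when the readings are noisy? Our upper bounds control only the common kernel, and say nothing about the stability of recovery.

\begin{thebibliography}{99}\small
\bibitem{ASW} E.~Abbe, A.~Shpilka, A.~Wigderson, Reed--Muller codes for random erasures and errors, arXiv:1411.4590 (2014).
\bibitem{AC} N.~Alon, F.~R.~K. Chung, Explicit construction of linear sized tolerant networks, \emph{Discrete Math.}\ \textbf{72} (1988), 15--19.
\bibitem{BBKP} A.~Basu, J.~Brakensiek, P.~K. Kothari, A.~Putterman, Quantum cut sparsifiers, arXiv:2606.09728 (2026).
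\bibitem{BBP} A.~Basu, J.~Brakensiek, A.~Putterman, Many Hamiltonians are sparsifiable, arXiv:2605.02211 (2026).
\bibitem{BMR} S.~Bravyi, C.~Moore, A.~Russell, Bounds on the quantum satisfiability threshold, arXiv:0907.1297 (2009).
\bibitem{CT} T.~M. Cover, J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{Erdos} P.~Erd\H{o}s, On a combinatorial problem, II, \emph{Acta Math.\ Acad.\ Sci.\ Hungar.}\ \textbf{15} (1964), 445--447.
\bibitem{Frankl} P.~Frankl, Intersection theorems and mod $p$ rank of inclusion matrices, \emph{J.\ Combin.\ Theory Ser.\ A} \textbf{54} (1990), 85--94.
\bibitem{FP} P.~Frankl, J.~Pach, On the number of sets in a null $t$-design, \emph{European J.\ Combin.}\ \textbf{4} (1983), 21--23.
\bibitem{Fried} M.~Fried, What multichoice values cannot see: the information content of anonymous values for games with graded participation, arXiv:2608.01527 (2026).
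\bibitem{Fried26} M.~Fried, What semivalues cannot see: the information content of anonymous marginal values, arXiv:2607.07013 (2026).
\bibitem{GH} O.~Geil, T.~H{\o}holdt, Footprints or generalized Bezout's theorem, \emph{IEEE Trans.\ Inform.\ Theory} \textbf{46} (2000), 635--641.
\bibitem{Kleitman} D.~J. Kleitman, Families of non-disjoint subsets, \emph{J.\ Combin.\ Theory} \textbf{1} (1966), 153--155.
\bibitem{LMSS} C.~R. Laumann, R.~Moessner, A.~Scardicchio, S.~L. Sondhi, Phase transitions and random quantum satisfiability, arXiv:0903.1904 (2009).
\bibitem{LL} S.-Y.~R. Li, W.-C.~W. Li, Independence numbers of graphs and generators of ideals, \emph{Combinatorica} \textbf{1} (1981), 55--61.
\bibitem{LZ} R.~A. Liebler, K.-H. Zimmermann, Combinatorial $S_n$-modules as codes, \emph{J.\ Algebraic Combin.}\ \textbf{4} (1995), 47--68.
\bibitem{Sagan} B.~E. Sagan, \emph{The Symmetric Group}, 2nd ed., GTM 203, Springer, 2001.
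\bibitem{Stanley} R.~P. Stanley, \emph{Enumerative Combinatorics}, vol.~2, Cambridge University Press, 1999.
\end{thebibliography}
\end{document}
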